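# On the choice of the latent distribution in Flow Matching through the connection to Newtonian energy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Overparameterized Flow Matching returns a kernel density estimator whose kernel is the latent distribution. We ask which latent distributions make this estimator minimax optimal in Wasserstein 1 distance. In dimension $d\ge3$, we determine its maximal risk over a Besov ball of smoothness $\alpha\in(0,1]$ for every latent distribution, bandwidth and sample size, up to constants that depend on none of the three. The minimax rate is attained if and only if the latent variable $Z$ is centered, has a moment of order $1+\alpha$, and satisfies $\mathbb E|Z-Z'|^{2-d}<\infty$ for an independent copy $Z'$. A density is not necessary, and a smooth positive density is not sufficient. Latent distributions of codimension $c>2$ give the rate $n^{-(1+\alpha)/(c\alpha+d)}$. The energy also governs the leading constant. In high dimension, the uniform distribution on a ball is asymptotically best among latent distributions with identity covariance, and the Gaussian loses a factor $e/2$.

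**Keywords:** Generative models, latent distribution, kernel density estimator, Wasserstein distance, Newtonian energy, rate of convergence

**MSC 2020:** 62G07, 62G20, 49Q22, 31B15

## 1 Introduction

A generative model turns a draw $Z$ from a known *latent distribution* $\mathbb U$ into an approximate draw from an unknown distribution $\mathbb P$ on $\mathbb R^d$. In Flow Matching (Lipman et al., 2023), the transformation is the flow of a vector field fitted by least squares. The construction allows great freedom in $\mathbb U$, although the Gaussian is almost always used.

Kunkel and Trabs (2025) gave $\mathbb U$ a statistical role. For $n$ observations with empirical measure $\mathbb P_n$, the exact minimizer of the empirical objective generates
$$\mathbb P_n*\mathbb U_\sigma ,$$
where $\sigma=\sigma_{\min}$ is the terminal noise level and $\mathbb U_\sigma$ is the law of $\sigma Z$. This is a kernel density estimator (KDE) with kernel $\mathbb U$. Under moment conditions, and for latent densities with about $d/2+1$ integrable derivatives, they obtain the minimax rate
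$$r_n:=n^{-\frac{1+\alpha}{2\alpha+d}}$$
up to logarithms. For square integrable densities they obtain the slower rate $n^{-(1+\alpha)/(2\alpha+2+d)}$. This raises the question of **which latent distributions make Flow Matching minimax optimal, and how much the others lose**.

The answer is given by the Newtonian energy of $\mathbb U$, a multiple of $\mathbb E|Z-Z'|^{2-d}$. To see why, view the copy of the kernel placed at each observation as an electric charge. The field of the centered charges is a flux that transports the KDE to its expectation. The fields of independent observations add up in mean square, and the squared $L^2$-norm of one field is the energy. This gives an upper bound. The main work of this paper is to show that no other transport does substantially better, however irregular $\mathbb U$ is.

Our main result, Theorem 3.1, is a two-sided formula for the risk that holds uniformly over all latent distributions. It yields a necessary and sufficient condition for minimax optimality and the exact rates for lower-dimensional latent distributions, with a transition at codimension two. The underlying lower bound loses only a polynomial factor in $d$. This is precise enough to compare latent distributions that attain the same rate, and it shows that the Gaussian is not the best one.

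**Related work.** The identity between empirical Flow Matching and the Gaussian KDE was also noted by Fukumizu et al. (2024). Kunkel (2025) treats smaller networks for the Gaussian latent distribution. For other latent distributions, Lim (2025) studies the kinetic energy of trajectories and Zhou et al. (2026) analyze the Euler sampler. Lee and Luo (2026) compare upper bounds for Gaussian smoothing in the ambient space and in an encoder space. These works do not characterize the latent distributions that attain the minimax rate.

The minimax rate is due to Niles-Weed and Berthet (2022). Upper bounds without logarithmic loss are known for smooth kernels, see Divol (2022) and Peyré (2025). Bounding $\mathsf W_1$ by an energy or a negative Sobolev norm is a standard device (Chafaï et al., 2018; Bobkov and Ledoux, 2021), and our upper bound uses it.

Our lower bound uses Lipschitz truncation (Acerbi and Fusco, 1984) of a random potential. Ambrosio et al. (2019) applied this technique to the matching problem of Ajtai et al. (1984). Closest to our argument are Huesmann et al. (2023), who found a transition at codimension two for the occupation measure of fractional Brownian motion. These proofs smooth the random measure at a single scale, whereas a general latent distribution may have structure at every scale. We instead choose the smoothing by a variational problem, prove that its solution has a Lipschitz potential, and control the remaining rough part by leaving out one observation. To our knowledge, neither the risk formula nor the characterization was known, even as statements about KDEs.

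The search for an optimal kernel goes back to Epanechnikov (1969) for the $L^2$ loss. Jones (1990) showed that the uniform kernel is optimal for estimating a univariate distribution function.

**Outline.** Section 2 recalls empirical Flow Matching and explains how general latent distributions enter. Section 3 states the risk formula. We derive the characterization in Section 3.1, treat lower-dimensional latent distributions in Section 3.2 and compare leading constants in Section 3.3. Section 4 contains the proofs.

### 1.1 Some notations

Throughout, $d\ge3$. We write $|\cdot|$ for the Euclidean norm and for the Lebesgue measure of a set, $B(x,r)$ for closed balls and $\operatorname{Lip}(1)$ for the real-valued 1-Lipschitz functions. All probability measures are assumed to have a finite first moment. Recall that
$$\mathsf W_1(\mu,\nu)=\min_{\xi\sim\mu,\ \eta\sim\nu}\mathbb E|\xi-\eta|=\sup_{f\in\operatorname{Lip}(1)}\int f\,\mathrm d(\mu-\nu),$$
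and that convolving both measures with the same probability measure does not increase $\mathsf W_1$. The symbols $\lesssim$ and $\asymp$ denote one-sided and two-sided bounds up to constants independent of $n$ and $\sigma$.

For $\alpha\in(0,1]$, let $\mathcal P_\alpha$ be the set of distributions on $[-1,1]^d$ whose density $p$ lies in the Besov ball $B^\alpha_{1,\infty}(\Lambda,\mathbb R^d)$, in the sense that
$$\int_{\mathbb R^d}|p(x+h)-p(x)|\,\mathrm dx\le\Lambda|h|^\alpha\qquad\text{for all }h\in\mathbb R^d.$$
The radius $\Lambda$ is fixed and exceeds a constant depending on $d$ and $\alpha$.

Let $G(x)=c_d|x|^{2-d}$ with $c_d=\Gamma(d/2-1)/(4\pi^{d/2})$, so that $-\Delta G=\delta_0$. The *Newtonian energy* of a finite measure $\mathbb V$ is
$$\mathcal E(\mathbb V):=\iint G(x-y)\,\mathbb V(\mathrm dx)\,\mathbb V(\mathrm dy)\in[0,\infty].$$

## 2 Empirical Flow Matching with a general latent distribution

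Let $X_1,\dots,X_n$ be i.i.d. from a distribution $\mathbb P$ on $[-1,1]^d$ with density $p$, and let $Z\sim\mathbb U$ be independent of them. For $\sigma\in(0,1]$, set $\sigma_t=1-(1-\sigma)t$. The empirical conditional Flow Matching objective is
$$\Psi(v)=\frac1n\sum_{i=1}^n\int_0^1\mathbb E_Z\big|v_t(\sigma_tZ+tX_i)-\big(X_i-(1-\sigma)Z\big)\big|^2\,\mathrm dt .$$
If $\mathbb U$ has a positive density $K$, then $\Psi$ is minimized by
$$v^n_t(x)=\frac{m_t(x)-(1-\sigma)x}{\sigma_t},\qquad m_t(x)=\frac{\sum_iX_i\,K\big((x-tX_i)/\sigma_t\big)}{\sum_iK\big((x-tX_i)/\sigma_t\big)}.$$
The distribution *generated* by a vector field $v$ is the law of $\psi_1(Z)$, where $\frac{\mathrm d}{\mathrm dt}\psi_t=v_t\circ\psi_t$ and $\psi_0=\operatorname{id}$. The following lemma is a version of the connection found by Kunkel and Trabs (2025), whose network result concerns the Gaussian case.

**Lemma 2.1.** *Let $\mathbb U$ have a positive, locally Lipschitz density $K$, and fix $n$ and $\sigma$.*

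1. *The field $v^n$ has a global flow and generates $\mathbb P_n*\mathbb U_\sigma$.*
2. *Suppose further that $\log K$ is Lipschitz and $\mathbb E|Z|^2<\infty$. There is $\Gamma<\infty$ such that for every $\varepsilon>0$ there are $N\in\mathbb N$ and $\delta>0$ with the following property. Let $\mathcal N$ be a class of ReLU networks that are $\Gamma$-Lipschitz in $x$, containing all such networks with at most $N$ neurons. Then, for every sample, each $\hat v\in\mathcal N$ with $\Psi(\hat v)\le\inf_{\mathcal N}\Psi+\delta$ generates a distribution within $\mathsf W_1$-distance $\varepsilon$ of $\mathbb P_n*\mathbb U_\sigma$.*

Hence both upper and lower bounds for the KDE carry over to large networks. We therefore study
$$R_n(\mathbb U,\sigma):=\sup_{\mathbb P\in\mathcal P_\alpha}\mathbb E\big[\mathsf W_1(\mathbb P,\mathbb P_n*\mathbb U_\sigma)\big].$$

This risk is defined for every $\mathbb U$. For singular $\mathbb U$ the exact flow need not exist, and $R_n$ is then a limit of Flow Matching risks. Indeed,
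$$|R_n(\mathbb U,\sigma)-R_n(\mathbb U',\sigma)|\le\sigma\mathsf W_1(\mathbb U,\mathbb U'),$$
and every $\mathbb U$ is a $\mathsf W_1$-limit of distributions covered by Lemma 2.1(2): truncate $Z$ and add independent noise with density proportional to $e^{-|x|/\varepsilon}$.

## 3 Rate of convergence

Since the risk is continuous in $\mathbb U$ and the energy is not, the energy has to be regularized. For $\tau>0$, define
$$\kappa_{\mathbb U}(\tau):=\inf_{\mathbb V}\Big\{\mathsf W_1(\mathbb U,\mathbb V)+\tau\sqrt{\mathcal E(\mathbb V)}\Big\},\tag{1}$$
where the infimum runs over all probability measures.

**Theorem 3.1.** *For every latent distribution $\mathbb U$, every $n\ge1$ and every $\sigma\in(0,1]$,*
$$R_n(\mathbb U,\sigma)\ \asymp\ \sigma|\mathbb EZ|+\mathbb E\min\big\{|\sigma Z|,|\sigma Z|^{1+\alpha}\big\}+\sigma\,\kappa_{\mathbb U}\Big(\frac1{\sqrt{n\sigma^d}}\Big).\tag{2}$$
*The constants depend only on $d$, $\alpha$ and $\Lambda$.*

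The first two terms are the bias and the third is the stochastic error. To bound the latter from below, we place a copy of the potential of the minimizer in (1) at each observation. The sum of these copies is well correlated with the estimation error. We then modify it on a small set to obtain a Lipschitz test function.

Because the constants do not depend on $\mathbb U$, the theorem also covers latent distributions that change with $n$, as well as anisotropic bandwidths.

### 3.1 Minimax optimal latent distributions

By Niles-Weed and Berthet (2022, Theorem 3), no estimator has maximal risk of smaller order than $r_n$.

**Theorem 3.2.** *For a latent distribution $\mathbb U$, the following are equivalent.*

1. *$\liminf_{n\to\infty}r_n^{-1}\inf_{\sigma\in(0,1]}R_n(\mathbb U,\sigma)<\infty$.*
2. *$\mathbb EZ=0$, $\ \mathbb E|Z|^{1+\alpha}<\infty$ and $\mathcal E(\mathbb U)<\infty$.*
3. *$R_n(\mathbb U,n^{-1/(2\alpha+d)})\lesssim r_n$.*

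*Remark 3.3.*

1. The two moment conditions in Kunkel and Trabs (2025, Theorem 3.4) are therefore necessary, while their differentiability condition is not.
2. By the Hardy–Littlewood–Sobolev inequality, every density in $L^{2d/(d+2)}$ has finite energy. This includes all square integrable densities. For compactly supported targets, the rate $n^{-(1+\alpha)/(2\alpha+2+d)}$ in their Theorem A.1 thus improves to $r_n$.
3. Finite energy does not require a density. For example, the uniform distribution on the unit sphere is minimax optimal.

The energy condition can fail even when the flow is smooth. Flow Matching may then gain no power of $n$ over the rate $n^{-1/d}$ of the empirical measure.

**Example 3.4.** *Let $\varepsilon_j=2^{-j^2}$, let $e_1$ be the first unit vector, and set*
$$\mathbb U=\sum_{j\ge1}2^{-j-1}\big(\mathcal N(je_1,\varepsilon_j^2I_d)+\mathcal N(-je_1,\varepsilon_j^2I_d)\big).$$
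*This distribution is centered and has all moments and a positive $C^\infty$ density. Nevertheless, for some $C$ and all large $n$,*
$$\inf_\sigma R_n(\mathbb U,\sigma)\ge n^{-1/d}e^{-C\sqrt{\log n}}.$$

### 3.2 Lower-dimensional latent distributions

We say that $\mathbb U$ has *dimension* $k\in(0,d]$ if there are $C<\infty$ and a Borel set $E$ with $\mathbb U(E)>0$ such that, for all $r\in(0,1]$,

- $\mathbb U(B(x,r))\le Cr^k$ for every $x$, and
- $E$ can be covered by at most $Cr^{-k}$ balls of radius $r$.

Examples are the standard Gaussian on a $k$-dimensional subspace and the uniform distribution on a compact $k$-dimensional submanifold.

**Theorem 3.5.** *Let $\mathbb U$ be centered, of dimension $k$, with $\mathbb E|Z|^{1+\alpha}<\infty$. Then, as $n\to\infty$,*
$$\inf_{\sigma\in(0,1]}R_n(\mathbb U,\sigma)\asymp\begin{cases}n^{-\frac{1+\alpha}{2\alpha+d}},&d-k<2,\\[2pt] (n/\log n)^{-\frac{1+\alpha}{2\alpha+d}},&d-k=2,\\[2pt] n^{-\frac{1+\alpha}{(d-k)\alpha+d}},&d-k>2.\end{cases}$$
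*In each case the rate is attained when $\sigma^{1+\alpha}$ equals the right-hand side.*

Thus one coordinate of a Gaussian latent variable can be switched off without affecting the rate. The second costs a logarithm, and each further one costs a power of $n$.

### 3.3 The leading constant and the Gaussian latent distribution

To compare latent distributions with the same rate, we fix a target with density $p\in C^1(\mathbb R^d)$ supported in $[-1,1]^d$. Set
$$A=\int\sqrt p\,\mathrm dx,\qquad B=\frac12\sup_{f\in\operatorname{Lip}(1)}\int\nabla f\cdot\nabla p\,\mathrm dx>0 .$$
Call $\mathbb U$ *standardized* if it has mean zero and identity covariance, and define
$$Q_n(\mathbb U)=n^{\frac2{d+2}}\inf_{\sigma\in(0,1]}\mathbb E\big[\mathsf W_1(\mathbb P,\mathbb P_n*\mathbb U_\sigma)\big],\qquad Q(\mathbb U)=B^{\frac{d-2}{d+2}}\big(A^2\mathcal E(\mathbb U)\big)^{\frac2{d+2}}\in(0,\infty].$$

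**Theorem 3.6.** *Let $q$ be the smallest even integer with $q\ge\max\{2d,\log_2(2/A)\}$. For every standardized $\mathbb U$,*
$$(4\cdot10^4q)^{-\frac4{d+2}}Q(\mathbb U)\le\liminf_{n\to\infty}Q_n(\mathbb U)\le\limsup_{n\to\infty}Q_n(\mathbb U)\le\Big(1+\frac1d\Big)d^{\frac4{d+2}}Q(\mathbb U).$$

Both prefactors are $1+\mathcal O(\log d/d)$ if $A\ge e^{-d^2}$. This mild condition holds, for instance, if $\|p\|_\infty\le e^{2d^2}$. Choosing the latent distribution then amounts to minimizing the energy at fixed variance, a classical problem of electrostatics.

**Corollary 3.7.** *Assume $A\ge e^{-d^2}$, and let $\mathbb U^\circ$ be the uniform distribution on $B(0,\sqrt{d+2})$. For every standardized $\mathbb U$,*
$$\liminf_{n\to\infty}\frac{Q_n(\mathbb U)}{Q_n(\mathbb U^\circ)}\ge1-\mathcal O\Big(\frac{\log d}d\Big).$$
*Every limit point of $Q_n(\mathcal N(0,I_d))/Q_n(\mathbb U^\circ)$ as $n\to\infty$ equals $e/2+\mathcal O(\log d/d)$. The implied constants are absolute.*

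*Remark 3.8.*

1. At the rate $n^{-2/(d+2)}$, this factor in the error corresponds to a factor $(e/2)^{d/2+\mathcal O(\log d)}$ in the sample size.
2. The gain is available to smooth flows. For independent $Z\sim\mathbb U^\circ$ and $Y\sim\mathcal N(0,I_d)$, the variable $\sqrt{1-\varepsilon^2}Z+\varepsilon Y$ is standardized and has a smooth positive density. Its energy is at most $(1-\varepsilon^2)^{1-d/2}\mathcal E(\mathbb U^\circ)$.
3. The corollary lets $n\to\infty$ first and is informative for large $d$. It does not identify the exact optimizer in a fixed dimension.

All of our results concern the overparameterized limit. We do not quantify the network size, and we disregard optimization and discretization errors.

## 4 Proofs

Let $\mathcal D$ be the space of Lipschitz functions $g$ that vanish at infinity and satisfy $\nabla g\in L^2$. We use two classical facts about a finite measure $\mathbb V$ of finite energy (Landkof, 1972, Chapter I).

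First, the potential $G*\mathbb V$ is superharmonic and its weak gradient $F_{\mathbb V}$ lies in $L^2$. For $\mathbb V'$ of finite energy and $g\in\mathcal D$,
$$\int G*\mathbb V\,\mathrm d\mathbb V'=\int F_{\mathbb V}\cdot F_{\mathbb V'}\,\mathrm dx,\qquad\int g\,\mathrm d\mathbb V=\int\nabla g\cdot F_{\mathbb V}\,\mathrm dx.\tag{3}$$
In particular, $\mathcal E(\mathbb V)=\|F_{\mathbb V}\|_2^2$. For $g\in C_c^\infty$, the second identity is the equation $-\Delta(G*\mathbb V)=\mathbb V$. It extends to $\mathcal D$ by mollifying $\operatorname{sign}(g)(|g|-\varepsilon)_+$ and letting $\varepsilon\to0$.

Second, we use the *domination principle* (Landkof, 1972, Theorem 1.27). If $u\ge0$ is superharmonic and $G*\mathbb V\le u$ holds $\mathbb V$-almost everywhere, then it holds everywhere.

### 4.1 Proofs of Section 2

*Proof of Lemma 2.1.* Condition on the sample. Let $Y\sim\mathbb P_n$ be independent of $Z$, and set $\xi_t=\sigma_tZ+tY$. Then $v_t^n(\xi_t)=\mathbb E[\dot\xi_t\mid\xi_t]$, so the laws of $\xi_t$ solve the continuity equation with field $v^n$. This field is locally Lipschitz and satisfies $|v^n_t(x)|\le(\sqrt d+|x|)/\sigma$. It therefore has a global flow, and the solution of the continuity equation is the pushforward of $\mathbb U$ under this flow (Ambrosio et al., 2008, Proposition 8.1.8). This proves (1).

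For (2), orthogonality gives $\Psi(v)=\Psi(v^n)+\Delta(v)^2$, where
$$\Delta(v)^2=\int_0^1\mathbb E|v_t(\xi_t)-v_t^n(\xi_t)|^2\,\mathrm dt.$$
If $v$ is $\Gamma$-Lipschitz in $x$, Grönwall's lemma bounds the distance between the two generated distributions by $e^\Gamma\Delta(v)$. It thus suffices to make $\Delta$ arbitrarily small, uniformly in the sample, using networks with a fixed Lipschitz constant.

Differentiating the weights shows that $m_t$ is Lipschitz with constant $2\sqrt d\operatorname{Lip}(\log K)/\sigma$. Hence $v^n$ is $\Gamma_0$-Lipschitz in $x$, with $\Gamma_0$ independent of the sample. Interpolate $v^n$ linearly on the Kuhn triangulation of a grid in $[0,1]\times[-a,a]^d$, and compose with the projection onto this box. Each partial derivative of the interpolant is a difference quotient along a grid edge. The result is therefore $\Gamma$-Lipschitz in $x$ with $\Gamma=\sqrt d\,\Gamma_0$.

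This function is a linear combination of finitely many fixed continuous piecewise linear functions. It is thus a ReLU network of size independent of the sample (Arora et al., 2018, Theorem 2.1). It is bounded by a multiple of $1+|x|$, and $|\xi_t|\le|Z|+\sqrt d$. The contribution to $\Delta$ from outside the box is therefore uniformly small for large $a$. The contribution from the box vanishes with the mesh size, since $v^n$ is jointly continuous in $t$, $x$ and the sample. ∎

### 4.2 Proofs of Section 3

For a probability measure $\nu$, define the bias and the stochastic error by
$$b(\nu)=\mathsf W_1(\mathbb P,\mathbb P*\nu),\qquad D_n(\nu)=\mathbb E\big[\mathsf W_1(\mathbb P_n*\nu,\mathbb P*\nu)\big].$$
Jensen's inequality and the triangle inequality give
$$\max\{b(\nu),D_n(\nu)/2\}\le\mathbb E\big[\mathsf W_1(\mathbb P,\mathbb P_n*\nu)\big]\le b(\nu)+D_n(\nu).\tag{4}$$

We need four lemmata, which are proved in Section 4.3. The first supplies the test function for the lower bound.

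**Lemma 4.1.** *For every probability measure $\nu$ and $\tau>0$, the infimum defining $\kappa_\nu(\tau)$ is attained. Moreover, there is $\varphi\in\mathcal D\cap\operatorname{Lip}(1)$ with $\|\nabla\varphi\|_2=\tau$ and $\int\varphi\,\mathrm d\nu\ge\kappa_\nu(\tau)$.*

**Lemma 4.2.** *For every $\mathbb U$:*

1. *$\kappa_{\mathbb U_\sigma}(\tau)=\sigma\kappa_{\mathbb U}(\tau\sigma^{-d/2})$.*
2. *$\kappa_{\mathbb U}(\tau)/\tau\le\sqrt{\mathcal E(\mathbb U)}$, and $\kappa_{\mathbb U}(\tau)/\tau\to\sqrt{\mathcal E(\mathbb U)}\in(0,\infty]$ as $\tau\to0$.*
3. *$\kappa_{\mathbb U}(\tau)\ge c\min\{\tau,\tau^{2/d}\}$ for all $\tau>0$, with $c=c(\mathbb U)>0$.*

**Lemma 4.3.** *Let $\mathbb V$ be a probability measure of finite energy, and let $\mathbb V'$ be its restriction to $B(0,2)$. Then*
$$D_n(\mathbb V)\le\frac1{\sqrt n}\int_{B(0,6\sqrt d)}\big(p*|F_{\mathbb V'}|^2\big)^{1/2}\,\mathrm dx+2\sqrt d\;\mathbb V(|z|>2).$$

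**Lemma 4.4.** *For a Lipschitz function $f$, let $Sf(x)=\sup_{y\ne x}|f(x)-f(y)|/|x-y|$. For $q\ge2d$ and $\lambda>0$,*
$$|\{Sf>\lambda\}|\le(14/\lambda)^q\int|\nabla f|^q\,\mathrm dx.$$

The following bound is the central step in the proofs of Theorems 3.1 and 3.6.

**Proposition 4.5.** *Let $p$ be bounded, let $L>0$, and set $a_L=\int\min\{Lp,\sqrt p\}\,\mathrm dx$. For every even $q\ge2d$, every $n$, every probability measure $\nu$ and every probability measure $\mathbb V$ of finite energy,*
$$10^4q\,D_n(\nu)\ge a_L\bigg(\frac{\kappa_\nu(L/\sqrt n)}L-\sqrt{\frac{\mathcal E(\mathbb P)}n}\bigg)-2^{-q}\bigg(\|p\|_\infty\mathsf W_1(\nu,\mathbb V)+\sqrt{\frac{\mathcal E(\mathbb V)}n}\bigg).\tag{5}$$
*In particular, there is $c(p)>0$ such that, for all $n$ and $\nu$,*
$$D_n(\nu)\ge c(p)\,\kappa_\nu(n^{-1/2}).\tag{6}$$

*Proof.* **Step 1: a random test function.** Apply Lemma 4.1 with $\tau=L/\sqrt n$ and divide the resulting function by $L$. This gives $\varphi\in\mathcal D$ with
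$$\operatorname{Lip}(\varphi)\le1/L,\qquad\|\nabla\varphi\|_2^2=1/n,\qquad\int\varphi\,\mathrm d\nu\ge\kappa_\nu(L/\sqrt n)/L.$$
Set $w=\min\{L,p^{-1/2}\}$, so that $w^2p\le1$ and $\int wp=a_L$. The functions $h_y(x)=w(y)\varphi(x-y)$ and $\bar h=\int h_y\,p(y)\,\mathrm dy$ lie in $\mathcal D\cap\operatorname{Lip}(1)$. Define
$$f=\sum_{i=1}^n(h_{X_i}-\bar h),\qquad f_-=\sum_{i=2}^n(h_{X_i}-\bar h),\qquad\rho=(\mathbb P_n-\mathbb P)*\nu .$$

Let $X'\sim\mathbb P$, and let $(\xi,\eta)$ be an optimal coupling of $\nu$ and $\mathbb V$. Take $X'$, $(\xi,\eta)$ and the sample to be independent. Both $f$ and $\rho$ are sums of independent centered terms, so only the diagonal terms contribute to $\mathbb E\int f\,\mathrm d\rho$. Therefore
$$\mathbb E\int f\,\mathrm d\rho=\mathbb E[h_{X_1}(X_1+\xi)]-\mathbb E[h_{X_1}(X'+\xi)]\ge a_L\Big(\int\varphi\,\mathrm d\nu-\sqrt{\mathcal E(\mathbb P)/n}\Big).\tag{7}$$
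For the inequality, we conditioned on $(X_1,\xi)$ and applied (3) to $\mathbb P$ and a translate of $\varphi$. The energy of $\mathbb P$ is finite because $p$ is bounded.

**Step 2: the set where $f$ is steep.** For almost every $x$, we have $\nabla f(x)=\sum_iY_i$ with independent centered vectors satisfying $|Y_i|\le2$ and
$$\sum_i\mathbb E|Y_i|^2\le s(x):=n\int w(y)^2p(y)|\nabla\varphi(x-y)|^2\,\mathrm dy.$$
Here $s\le1$ and $\int s=\int w^2p\le2^d$.

Expand $|\sum_iY_i|^q$ into products of $q/2$ inner products. Terms in which some index appears exactly once have mean zero. Group the remaining terms by the partition of $\{1,\dots,q\}$ that records which indices coincide. A block of size $l\ge2$ contributes at most $\sum_i\mathbb E|Y_i|^l\le2^ls(x)$, and there are at most $q^q$ partitions. Since $s\le1$, this gives
$$\mathbb E|\nabla f(x)|^q\le(2q)^qs(x).$$

Lemma 4.4 and $2^d\le2^{q/2}$ now yield $\mathbb E|\{Sf>\lambda\}|\le(40q/\lambda)^q$ for all $\lambda>0$. Integrating this tail bound and using $q\ge6$, we obtain
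$$\mathbb E\int(Sf)^j\mathbf 1_{\{Sf>\lambda\}}\,\mathrm dx\le2\lambda^j(40q/\lambda)^q,\qquad j=1,2.\tag{8}$$
The same bounds hold for $f_-$.

Fix $\lambda=10^4q$, which satisfies $8\lambda^2(160q/\lambda)^q\le1$ for $q\ge6$. Set
$$H=2\,Sf\,\mathbf 1_{\{Sf>\lambda\}},\qquad H_-=4\,Sf_-\,\mathbf 1_{\{Sf_->\lambda/2\}}.$$
Since $Sf\le Sf_-+2$, we have $H\le H_-$ everywhere. By (8),
$$\mathbb E\|H\|_2^2\le8\lambda^2(40q/\lambda)^q\le4^{-q},\qquad2\,\mathbb E\|H_-\|_1\le8\lambda(80q/\lambda)^q\le2^{-q}.\tag{9}$$

**Step 3: truncation.** The function $f_\lambda(x)=\inf_y\{f(y)+\lambda|x-y|\}$ is $\lambda$-Lipschitz, vanishes at infinity and equals $f$ on $\{Sf\le\lambda\}$. With $g=f-f_\lambda$, duality gives
$$\lambda D_n(\nu)\ge\mathbb E\int f\,\mathrm d\rho-\mathbb E\int g\,\mathrm d\rho.\tag{10}$$

The derivative of a Lipschitz function vanishes almost everywhere on its zero set. Where $g\neq0$, we have $Sf>\lambda$, so the local slope of $g$ is at most $Sf+\lambda\le H$. Thus $|\nabla g|\le H$ almost everywhere, and $g\in\mathcal D$ almost surely. The same argument applies to the restriction of $g$ to any segment and shows that
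$$|g(x)-g(y)|\le|x-y|\int_0^1H\big(x+\theta(y-x)\big)\,\mathrm d\theta\qquad\text{for all }x,y.\tag{11}$$

**Step 4: the truncation error.** Split $\rho=\rho_1+\rho_2$, where
$$\rho_1=(\mathbb P_n-\mathbb P)*\mathbb V,\qquad\rho_2=(\mathbb P_n-\mathbb P)*(\nu-\mathbb V).$$
By independence, $\mathbb E\|(\mathbb P_n-\mathbb P)*F_{\mathbb V}\|_2^2\le\mathcal E(\mathbb V)/n$. Hence (3), (9) and the Cauchy–Schwarz inequality give
$$\Big|\mathbb E\int g\,\mathrm d\rho_1\Big|\le2^{-q}\sqrt{\mathcal E(\mathbb V)/n}.$$

Since $g$ depends symmetrically on the observations,
$$\mathbb E\int g\,\mathrm d\rho_2=\mathbb E\big[g(X_1+\xi)-g(X_1+\eta)\big]-\mathbb E\big[g(X'+\xi)-g(X'+\eta)\big].$$
Apply (11) to both differences and replace $H$ by $H_-$. The function $H_-$ is independent of $(X_1,X',\xi,\eta)$. Integrating first over $X_1$ or $X'$, respectively, we find
$$\Big|\mathbb E\int g\,\mathrm d\rho_2\Big|\le2\,\mathbb E|\xi-\eta|\;\|p\|_\infty\,\mathbb E\|H_-\|_1\le2^{-q}\|p\|_\infty\mathsf W_1(\nu,\mathbb V).$$
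Together with (7) and (10), these two bounds prove (5).

**Step 5: proof of (6).** Take $L=1$, let $\mathbb V$ attain $\kappa_\nu(n^{-1/2})$, and choose $q$ with $2^{-q}\max\{1,\|p\|_\infty\}\le a_1/2$. Then (5) gives
$$\kappa_\nu(n^{-1/2})\le C(p)\big(D_n(\nu)+n^{-1/2}\big).$$
Let $T$ be the first coordinate of $\frac1n\sum_i(X_i-\mathbb EX_i)$. A linear test function and Hölder's inequality show that
$$D_n(\nu)\ge\mathbb E|T|\ge(\mathbb ET^2)^{3/2}(\mathbb ET^4)^{-1/2}\ge c'(p)\,n^{-1/2}.$$
This absorbs the term $n^{-1/2}$. ∎

*Proof of Theorem 3.1.* Write $\nu=\mathbb U_\sigma$, $\xi=\sigma Z$ and $\omega(z)=\min\{|z|,|z|^{1+\alpha}\}$. By Lemma 4.2(1), the claim is that
$$R_n(\mathbb U,\sigma)\asymp|\mathbb E\xi|+\mathbb E\omega(\xi)+\kappa_\nu(n^{-1/2}).$$
For $f\in\operatorname{Lip}(1)$, set $\ell_f(z)=\int f(x+z)p(x)\,\mathrm dx$. Then
$$b(\nu)=\sup_{f\in\operatorname{Lip}(1)}\big(\mathbb E\ell_f(\xi)-\ell_f(0)\big),\qquad\nabla\ell_f(z)=\int\nabla f(x)\,p(x-z)\,\mathrm dx.\tag{12}$$

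**Upper bound.** For the bias we follow Kunkel and Trabs (2025). By (12), $|\nabla\ell_f(0)|\le1$ and $|\nabla\ell_f(z)-\nabla\ell_f(0)|\le\min\{2,\Lambda|z|^\alpha\}$. Hence
$$b(\nu)\le|\mathbb E\xi|+\max\{2,\Lambda\}\,\mathbb E\omega(\xi).$$

For any $\mathbb V$ of finite energy, $D_n(\nu)\le2\mathsf W_1(\nu,\mathbb V)+D_n(\mathbb V)$. By the Cauchy–Schwarz inequality, the integral in Lemma 4.3 is at most $|B(0,6\sqrt d)|^{1/2}\sqrt{\mathcal E(\mathbb V)}$. An optimal coupling and Markov's inequality give
$$\mathbb V(|z|>2)\le\mathsf W_1(\nu,\mathbb V)+\nu(|z|>1)\le\mathsf W_1(\nu,\mathbb V)+\mathbb E\omega(\xi).$$
Optimizing over $\mathbb V$ yields $D_n(\nu)\lesssim\kappa_\nu(n^{-1/2})+\mathbb E\omega(\xi)$. The upper bound now follows from (4).

**Lower bound.** By (4), it suffices to find, for each of the three terms, a fixed member of $\mathcal P_\alpha$ whose bias or stochastic error dominates it. Linear test functions give $b(\nu)\ge|\mathbb E\xi|$ for every target. For the uniform distribution on the cube, (6) gives $D_n(\nu)\gtrsim\kappa_\nu(n^{-1/2})$. It remains to treat $\mathbb E\omega(\xi)$.

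For $\alpha<1$, let $X$ have density $p(x)\propto|x|^{\alpha-d}\mathbf 1_{\{|x|\le1\}}$. To check the Besov condition, it suffices to consider $|h|\le1/4$. The region $|x|\le2|h|$ contributes $\mathcal O(|h|^\alpha)$, and the shell $\big||x|-1\big|\le|h|$ contributes $\mathcal O(|h|)$. The rest contributes at most a multiple of
$$|h|\int_{|x|>2|h|}|x|^{\alpha-d-1}\,\mathrm dx\lesssim|h|^\alpha.$$

Take $f=|\cdot|$. The expression $|x+z|+|x-z|-2|x|$ is nonnegative, and it is at least $|z|$ if $|x|\le|z|/2$. Since $p$ is symmetric and $\mathbb P(B(0,r))=\min\{1,r^\alpha\}$,
$$\ell_f(z)-\ell_f(0)=\tfrac12\mathbb E\big[|X+z|+|X-z|-2|X|\big]\ge\tfrac{|z|}2\min\{1,(|z|/2)^\alpha\}\ge\omega(z)/4.$$

For $\alpha=1$, let $p$ be uniform on the unit ball. Take $f(x)=|x|^2/4$ for $|x|\le2$ and $f(x)=|x|-1$ otherwise. This function is convex and 1-Lipschitz. For $|z|\le1$ we have $\ell_f(z)-\ell_f(0)=|z|^2/4$, and convexity gives $\ell_f(z)-\ell_f(0)\ge|z|/4$ for $|z|\ge1$.

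In both cases, $b(\nu)\ge\mathbb E\omega(\xi)/4$. ∎

*Proof of Theorem 3.2.* Under condition 2, Theorem 3.1 and Lemma 4.2(2) give $R_n(\mathbb U,\sigma)\lesssim\sigma^{1+\alpha}+n^{-1/2}\sigma^{1-d/2}$. This implies condition 3, which implies condition 1.

Now assume $R_n(\mathbb U,\sigma_n)\lesssim r_n$ along a subsequence. By Theorem 3.1 and Lemma 4.2(3),
$$R_n(\mathbb U,\sigma)\gtrsim\min\{n^{-1/2}\sigma^{1-d/2},\,n^{-1/d}\}.\tag{13}$$
Since $d\ge3$, we have $r_n=o(n^{-1/d})$, and so $\sigma_n\gtrsim n^{-1/(2\alpha+d)}$. The bound (13) also excludes $\mathbb U=\delta_0$, for which the risk does not depend on $\sigma$.

The second term in (2) is at least $\sigma^{1+\alpha}\mathbb E\omega(Z)$, and $\mathbb E\omega(Z)>0$. Hence $\sigma_n\asymp n^{-1/(2\alpha+d)}$. It follows that $\tau_n:=(n\sigma_n^d)^{-1/2}\to0$ and $r_n\asymp\sigma_n^{1+\alpha}\asymp\sigma_n\tau_n$. Dividing (2) by $r_n$ shows that
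$$\sigma_n^{-\alpha}|\mathbb EZ|+\mathbb E\min\{\sigma_n^{-\alpha}|Z|,|Z|^{1+\alpha}\}+\kappa_{\mathbb U}(\tau_n)/\tau_n$$
is bounded. Condition 2 follows from Fatou's lemma and Lemma 4.2(2). ∎

*Proof of Example 3.4.* The centers tend to infinity, so the series of densities converges locally uniformly together with all derivatives. Positivity, symmetry and the existence of moments are immediate.

Let $\mathbb P$ be uniform on the cube and let $j=\lceil\sqrt{\log_2n}\rceil$, so that $\varepsilon_j\le1/n$. The estimator puts mass at least $c2^{-j}$ within distance $1/n$ of the set $M=\{X_i+\sigma je_1:i\le n\}$. The test function $(r-\operatorname{dist}(\cdot,M))_+$ gives
$$\mathsf W_1(\mathbb P,\mathbb P_n*\mathbb U_\sigma)\ge c2^{-j}(r-1/n)-Cnr^{d+1}.$$
For $r=c'(2^{-j}/n)^{1/d}$ with small $c'$, and for large $n$, this is at least a multiple of $2^{-j(1+1/d)}n^{-1/d}$. ∎

*Proof of Theorem 3.5.* Set $J(h)=1+\int_h^1r^{k+1-d}\,\mathrm dr$. We first show that
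$$\kappa_{\mathbb U}(\tau)\asymp\inf_{0<h\le1}\big\{h+\tau\sqrt{J(h)}\big\},\qquad0<\tau\le1.\tag{14}$$

For the upper bound, let $\mathbb V$ be the convolution of $\mathbb U$ with the uniform distribution on $B(0,h)$. Then $\mathsf W_1(\mathbb U,\mathbb V)\le h$ and
$$\mathcal E(\mathbb V)\lesssim\mathbb E\big[\max\{|Z-Z'|,h\}^{2-d}\big]\lesssim\int_h^\infty\min\{r,1\}^kr^{1-d}\,\mathrm dr\lesssim J(h).$$

Conversely, suppose $\mathsf W_1(\mathbb U,\mathbb V)\le h\le1$, and put $\vartheta=\mathbb U(E)$. By Markov's inequality, $\mathbb V$ gives mass at least $\vartheta/2$ to the $(2h/\vartheta)$-neighborhood of $E$. For $r\in[h,1]$, this neighborhood can be partitioned into at most $Cr^{-k}$ sets of diameter at most $C'r$, where $C'=2+4/\vartheta$. The Cauchy–Schwarz inequality gives $\mathbb V^{\otimes2}(|x-y|\le C'r)\gtrsim r^k$. Therefore
$$\mathcal E(\mathbb V)=c_d(d-2)\int_0^\infty\mathbb V^{\otimes2}(|x-y|\le r)\,r^{1-d}\,\mathrm dr\gtrsim J(h).$$
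Measures with $\mathsf W_1(\mathbb U,\mathbb V)>1$ cause no difficulty, because the infimum in (14) is at most 2. This proves (14).

With $c=d-k$, evaluating the infimum gives
$$\kappa_{\mathbb U}(\tau)\asymp\begin{cases}\tau,&c<2,\\ \tau\sqrt{\log(e/\tau)},&c=2,\\ \tau^{2/c},&c>2.\end{cases}$$
For the lower bound when $c=2$, distinguish $h\le\sqrt\tau$ from $h>\sqrt\tau$.

For $n\sigma^d\ge1$, Theorem 3.1 now yields
$$R_n(\mathbb U,\sigma)\asymp\sigma^{1+\alpha}+\begin{cases}\sigma(n\sigma^d)^{-1/\max\{c,2\}},&c\ne2,\\ \sigma(n\sigma^d)^{-1/2}\sqrt{3+\log(n\sigma^d)},&c=2.\end{cases}$$
The second summand is nonincreasing in $\sigma$, and balancing the two summands gives the stated rates. For $n\sigma^d<1$, (13) gives $R_n\gtrsim n^{-1/d}$, so such bandwidths offer no improvement. ∎

*Proof of Theorem 3.6.* **Bias.** By (12), the Hessian of $\ell_f$ at $z$ is $-\int\nabla f(x)\nabla p(x-z)^\top\mathrm dx$. It is bounded and continuous, uniformly over $f\in\operatorname{Lip}(1)$. Since $\mathbb U$ is standardized, Taylor's formula and dominated convergence give
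$$b(\mathbb U_\sigma)=(B+o(1))\,\sigma^2\qquad\text{as }\sigma\to0.\tag{15}$$
Moreover, the bias is bounded away from zero whenever $\sigma$ is. Indeed, for the strictly convex function $f(x)=\sqrt{1+|x|^2}$, the map $\sigma\mapsto\mathbb E\ell_f(\sigma Z)-\ell_f(0)$ is convex, vanishes at zero and is positive for $\sigma>0$.

**Upper bound.** We may assume $\mathcal E(\mathbb U)<\infty$. Put $\beta_n=A\sqrt{\mathcal E(\mathbb U)/n}$, and apply Lemma 4.3 to $\mathbb V=\mathbb U_\sigma$. Its last term is $o(\sigma^2)$, because $\mathbb E|Z|^2<\infty$.

Let $\mathbb U^{(\sigma)}$ be the restriction of $\mathbb U$ to $B(0,2/\sigma)$. By scaling,
$$\sigma^{d-2}|F_{\mathbb V'}(x)|^2=\sigma^{-d}|F_{\mathbb U^{(\sigma)}}(x/\sigma)|^2.$$
Dominated convergence gives $\mathcal E(\mathbb U-\mathbb U^{(\sigma)})\to0$, and hence $|F_{\mathbb U^{(\sigma)}}|^2\to|F_{\mathbb U}|^2$ in $L^1$. By the convergence of approximate identities,
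$$\sigma^{d-2}\,p*|F_{\mathbb V'}|^2\to\mathcal E(\mathbb U)\,p\qquad\text{in }L^1.$$
The square roots converge in $L^2$, and thus in $L^1(B(0,6\sqrt d))$. With (4) and (15), we obtain, as $\sigma\to0$ and uniformly in $n$,
$$\mathbb E\big[\mathsf W_1(\mathbb P,\mathbb P_n*\mathbb U_\sigma)\big]\le(1+o(1))\big(B\sigma^2+\beta_n\sigma^{1-d/2}\big).$$
The choice $\sigma^{(d+2)/2}=d\beta_n/B$ gives the upper bound.

**Lower bound.** We may assume $\liminf_nQ_n(\mathbb U)<\infty$. Pass to a subsequence and choose bandwidths $\sigma_n$ along which the normalized risk converges to this limit inferior.

By (4) and the bias bounds, $\sigma_n\lesssim n^{-1/(d+2)}$. By (6) and Lemma 4.2, the bound (13) also holds for the risk at our fixed target, so $\sigma_n\asymp n^{-1/(d+2)}$. Thus $\tau_n=(n\sigma_n^d)^{-1/2}\to0$ and $\sigma_n\tau_n\asymp n^{-2/(d+2)}$. Using (6) again, $\kappa_{\mathbb U}(\tau_n)/\tau_n$ is bounded, so $\mathcal E(\mathbb U)<\infty$.

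Apply (5) with $\nu=\mathbb V=\mathbb U_{\sigma_n}$, and divide by
$$\sqrt{\mathcal E(\mathbb V)/n}=\sigma_n\tau_n\sqrt{\mathcal E(\mathbb U)}.$$
This quantity is of larger order than $n^{-1/2}$. Lemma 4.2 therefore yields
$$\liminf_n\frac{10^4q\,D_n(\mathbb U_{\sigma_n})}{\sigma_n\tau_n\sqrt{\mathcal E(\mathbb U)}}\ge a_L-2^{-q}.$$
As $L\to\infty$, the right-hand side tends to $A-2^{-q}\ge A/2$. By (4) and (15), the risk is thus at least
$$(1-o(1))\max\Big\{B\sigma_n^2,\ \frac{\beta_n\sigma_n^{1-d/2}}{4\cdot10^4q}\Big\}\ge(1-o(1))\,B^{\frac{d-2}{d+2}}\Big(\frac{\beta_n}{4\cdot10^4q}\Big)^{\frac4{d+2}}.$$
The last step bounds the maximum from below by a weighted geometric mean. ∎

*Proof of Corollary 3.7.* We recall the classical proof that the ball minimizes the energy. Let $R=\sqrt{d+2}$, so that $\mathbb U^\circ$ is standardized. By Newton's theorem, $u=G*\mathbb U^\circ$ equals $G$ outside $B(0,R)$, while inside
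$$u(x)=\frac d2c_dR^{2-d}-\gamma|x|^2,\qquad\gamma=\frac{d-2}2c_dR^{-d}.$$
The function $u+\gamma|\cdot|^2$ is constant on the ball and radially increasing outside it. For standardized $\mathbb U$ of finite energy, (3) gives
$$\mathcal E(\mathbb U)-\mathcal E(\mathbb U^\circ)=2\int\big(u+\gamma|x|^2\big)\,\mathrm d(\mathbb U-\mathbb U^\circ)+\|F_{\mathbb U}-F_{\mathbb U^\circ}\|_2^2\ge0.$$
Since $q=\mathcal O(d^2)$, the first claim follows from Theorem 3.6.

Integrating $u$ against $\mathbb U^\circ$ gives $\mathcal E(\mathbb U^\circ)=2d\,c_d(d+2)^{-d/2}$. The moments of the chi distribution give $\mathcal E(\mathcal N(0,I_d))=c_d2^{2-d}/\Gamma(d/2)$. By Stirling's formula,
$$\frac{\mathcal E(\mathcal N(0,I_d))}{\mathcal E(\mathbb U^\circ)}=\frac{((d+2)/4)^{d/2}}{\Gamma(d/2+1)}=\frac e{\sqrt{\pi d}}\Big(\frac e2\Big)^{d/2}\big(1+\mathcal O(1/d)\big).$$
Raising this ratio to the power $2/(d+2)$ and applying Theorem 3.6 proves the second claim. ∎

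### 4.3 Auxiliary results

*Proof of Lemma 4.1.* A minimizing sequence has bounded first moments and is therefore tight. Both $\mathsf W_1(\nu,\cdot)$ and $\mathcal E$ are lower semicontinuous under weak convergence. Hence a minimizer $\mathbb V$ exists, and $0<\mathcal E(\mathbb V)<\infty$. Set
$$\varphi=\frac{\tau\,G*\mathbb V}{\sqrt{\mathcal E(\mathbb V)}},\qquad\text{so that}\qquad\|\nabla\varphi\|_2=\tau,\qquad\int\varphi\,\mathrm d\mathbb V=\tau\sqrt{\mathcal E(\mathbb V)}.$$

Let $\mathbb V_1$ be any probability measure of finite energy, and compare $\mathbb V$ with $(1-\varepsilon)\mathbb V+\varepsilon\mathbb V_1$. The distance $\mathsf W_1(\nu,\cdot)$ is convex, and the derivative of $\tau\sqrt{\mathcal E}$ at $\varepsilon=0$ is $\int\varphi\,\mathrm d(\mathbb V_1-\mathbb V)$. Minimality therefore implies
$$\int\varphi\,\mathrm d(\mathbb V-\mathbb V_1)\le\mathsf W_1(\nu,\mathbb V_1)-\mathsf W_1(\nu,\mathbb V).\tag{16}$$

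First obtain $\mathbb V_1$ from $\mathbb V$ by translating the mass in a Borel set $E$ by a vector $h$. This measure has finite energy, and $\mathsf W_1(\mathbb V,\mathbb V_1)\le|h|\mathbb V(E)$. By (16),
$$\int_E\big(\varphi(x)-\varphi(x+h)\big)\,\mathbb V(\mathrm dx)\le|h|\,\mathbb V(E).$$
Since $E$ is arbitrary, $\varphi\le\varphi(\cdot+h)+|h|$ holds $\mathbb V$-almost everywhere. The right-hand side is nonnegative and superharmonic, so the domination principle extends the inequality to all of $\mathbb R^d$. As $h$ is arbitrary, $\varphi$ is finite and 1-Lipschitz.

Since $G\in L^1+L^4$, also $\varphi\in L^1+L^4$. A Lipschitz function in this space vanishes at infinity. Thus $\varphi\in\mathcal D$.

Finally, take $\mathbb V_1=\nu*\mathcal N(0,\delta^2I_d)$ in (16) and let $\delta\to0$. This gives
$$\int\varphi\,\mathrm d\nu\ge\mathsf W_1(\nu,\mathbb V)+\int\varphi\,\mathrm d\mathbb V=\kappa_\nu(\tau).\qquad∎$$

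*Proof of Lemma 4.2.* Part 1 follows from $\mathsf W_1(\mathbb U_\sigma,\mathbb V_\sigma)=\sigma\mathsf W_1(\mathbb U,\mathbb V)$ and $\mathcal E(\mathbb V_\sigma)=\sigma^{2-d}\mathcal E(\mathbb V)$.

For the inequality in part 2, choose $\mathbb V=\mathbb U$. If $\kappa_{\mathbb U}(\tau_j)/\tau_j\to a<\infty$ along $\tau_j\to0$, the corresponding minimizers converge to $\mathbb U$ in $\mathsf W_1$. Lower semicontinuity then gives $\sqrt{\mathcal E(\mathbb U)}\le a$, which proves the convergence.

For part 3, the minimizer $\mathbb V$ has first absolute moment at most $\mathbb E|Z|+\kappa_{\mathbb U}(\tau)$. Jensen's inequality for the convex decreasing function $r\mapsto r^{2-d}$ gives
$$\kappa_{\mathbb U}(\tau)\ge\tau\sqrt{\mathcal E(\mathbb V)}\ge\tau\sqrt{c_d}\,\big(2\mathbb E|Z|+2\kappa_{\mathbb U}(\tau)\big)^{1-d/2}.$$
If $\kappa_{\mathbb U}(\tau)\le\mathbb E|Z|$, this yields $\kappa_{\mathbb U}(\tau)\ge c\tau$. Otherwise it yields $\kappa_{\mathbb U}(\tau)^{d/2}\ge c\tau$. ∎

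*Proof of Lemma 4.3.* Let $f\in\operatorname{Lip}(1)$ with $f(0)=0$. The contribution of $\mathbb V-\mathbb V'$ to $\int f\,\mathrm d((\mathbb P_n-\mathbb P)*\mathbb V)$ is at most
$$\mathbb V(|z|>2)\,\mathsf W_1(\mathbb P_n,\mathbb P)\le2\sqrt d\;\mathbb V(|z|>2).$$

The measure $(\mathbb P_n-\mathbb P)*\mathbb V'$ is supported in $B(0,3\sqrt d)$. On this ball, $f$ agrees with the 1-Lipschitz function $\tilde f=\max\{-\chi,\min\{f,\chi\}\}$, where $\chi(x)=(6\sqrt d-|x|)_+$. Applying (3) to $\tilde f$ gives
$$\int f\,\mathrm d\big((\mathbb P_n-\mathbb P)*\mathbb V'\big)\le\int_{B(0,6\sqrt d)}\big|(\mathbb P_n-\mathbb P)*F_{\mathbb V'}\big|\,\mathrm dx.$$
The right-hand side does not depend on $f$. For almost every $x$, the integrand has second moment at most $n^{-1}(p*|F_{\mathbb V'}|^2)(x)$. Taking expectations proves the claim. ∎

*Proof of Lemma 4.4.* This is Morrey's inequality with explicit constants. Let $\mathcal B$ be a ball of radius $r$, write $\langle\cdot\rangle_{\mathcal B}$ for averages over $\mathcal B$, and let $z\in\mathcal B$. For $s\in(0,1]$, the ball $\mathcal B_s=z+s(\mathcal B-z)$ lies in $\mathcal B$ and has volume $s^d|\mathcal B|$. Integrating along segments and applying Hölder's inequality gives
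$$|f(z)-\langle f\rangle_{\mathcal B}|\le2r\int_0^1\langle|\nabla f|\rangle_{\mathcal B_s}\,\mathrm ds\le2r\,\langle|\nabla f|^q\rangle_{\mathcal B}^{1/q}\int_0^1s^{-d/q}\,\mathrm ds\le4r\,\langle|\nabla f|^q\rangle_{\mathcal B}^{1/q}.$$

Take $\mathcal B=B(x,|x-y|)$ and $z\in\{x,y\}$. Then $Sf\le8(M|\nabla f|^q)^{1/q}$, where $M$ is the centered Hardy–Littlewood maximal operator. Its weak type $(1,1)$ constant is at most $3^d\le3^{q/2}$. Since $8\sqrt3<14$, the claim follows. ∎

## References

Acerbi, E. and Fusco, N. (1984). Semicontinuity problems in the calculus of variations. *Arch. Ration. Mech. Anal.* 86.

Ajtai, M., Komlós, J. and Tusnády, G. (1984). On optimal matchings. *Combinatorica* 4.

Ambrosio, L., Gigli, N. and Savaré, G. (2008). *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, 2nd ed. Birkhäuser.

Ambrosio, L., Stra, F. and Trevisan, D. (2019). A PDE approach to a 2-dimensional matching problem. *Probab. Theory Related Fields* 173.

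Arora, R., Basu, A., Mianjy, P. and Mukherjee, A. (2018). Understanding deep neural networks with rectified linear units. *ICLR*.

Bobkov, S. G. and Ledoux, M. (2021). A simple Fourier analytic proof of the AKT optimal matching theorem. *Ann. Appl. Probab.* 31.

Chafaï, D., Hardy, A. and Maïda, M. (2018). Concentration for Coulomb gases and Coulomb transport inequalities. *J. Funct. Anal.* 275.

Divol, V. (2022). Measure estimation on manifolds: an optimal transport approach. *Probab. Theory Related Fields* 183.

Epanechnikov, V. A. (1969). Non-parametric estimation of a multivariate probability density. *Theory Probab. Appl.* 14.

Fukumizu, K., Suzuki, T., Isobe, N., Oko, K. and Koyama, M. (2024). Flow matching achieves almost minimax optimal convergence. arXiv:2405.20879.

Huesmann, M., Mattesini, F. and Trevisan, D. (2023). Wasserstein asymptotics for the empirical measure of fractional Brownian motion on a flat torus. *Stochastic Process. Appl.* 155.

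Jones, M. C. (1990). The performance of kernel density functions in kernel distribution function estimation. *Statist. Probab. Lett.* 9.

Kunkel, L. (2025). Distribution estimation via Flow Matching with Lipschitz guarantees. arXiv:2509.02337.

Kunkel, L. and Trabs, M. (2025). On the minimax optimality of Flow Matching through the connection to kernel density estimation. arXiv:2504.13336.

Landkof, N. S. (1972). *Foundations of Modern Potential Theory*. Springer.

Lee, W. and Luo, W. (2026). Wasserstein bounds for ambient and latent smoothing on data manifolds. arXiv:2609.33629.

Lim, S. H. (2025). On the hidden biases of flow matching samplers. arXiv:2512.16768.

Lipman, Y., Chen, R. T. Q., Ben-Hamu, H., Nickel, M. and Le, M. (2023). Flow matching for generative modeling. *ICLR*.

Niles-Weed, J. and Berthet, Q. (2022). Minimax estimation of smooth densities in Wasserstein distance. *Ann. Statist.* 50.

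Peyré, G. (2025). Optimal transport for machine learners. arXiv:2505.06589.

Zhou, Y., Zheng, L., Chen, Y. and Li, G. (2026). Flow matching from non-Gaussian sources: a theory of efficient sampling. arXiv:2611.26407.
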